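# Exact Profitability of Delayed Attacks on Stochastic Bandits: Limit Laws, Critical Windows and Optimal Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-poisoning attacks that begin after a bandit learner has played $T_1$ of its $T$ rounds. Earlier work estimates the number of target pulls under one specific attack as $T-T_1-(\Delta/\epsilon)T_1$, up to an $o(T)$ error. We determine the order and the limit law of this error, for that attack and for the best attack that lowers rewards under the same per-round cap. Against UCB, the error is an explicit shift on the scale $\sqrt{T\log T}$ plus a Gaussian term of order $\sqrt T$. Against $\epsilon$-greedy, it is a half-normal loss of order $T/\sqrt{\log T}$. Against Thompson sampling, it is a loss of order $T^{2/3}$ governed by a random differential equation. We also find the limit laws at and beyond the threshold start time. Finally, for attackers that may also raise rewards, we compute the exact threshold and the minimum cost of every attainable linear profit.

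## 1 Introduction

An attacker who edits the rewards of a bandit algorithm can make it play a chosen suboptimal arm almost always (Jun et al., 2018; Liu and Shroff, 2019). These results let the attacker act from the first round. A deployed learner, however, usually has a long clean history, which the attacker must first outweigh.

The paper *Delayed Adversarial Attacks on Stochastic Bandits*, cited below as [DA], formalizes this situation; see also Olivieri et al. (2024). Its attacker pushes every non-target mean to $\epsilon$ below the target's. If $\Delta$ is the gap of the target, its main result is that UCB pulls the target $P\pm o(T)$ times, where $P=T-T_1-(\Delta/\epsilon)T_1$. This holds when $T_1/T$ is below $\alpha^*=\epsilon/(\epsilon+\Delta)$. An analogous lower bound is stated for $\epsilon$-greedy.

Three questions remain. How large is the $o(T)$ term? What happens near $\alpha^*$, where it dominates $P$? Can a different attack do better? We answer all three.

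### 1.1 Original Contributions

- **Limit laws.** For any fixed number of arms and $T_1/T\to\alpha\in(0,1)$, we find the asymptotic law of the number $\Pi$ of target pulls during the attack, with all constants. The orders are as follows.

| Learner | $\Pi-P$ for $\alpha<\alpha^*$ | Width of the critical window | $\Pi$ for $\alpha>\alpha^*$ |
|---|---|---|---|
| UCB | shift $\sqrt{T\log T}$, Gaussian noise $\sqrt T$ | $T^{2/3}(\log T)^{1/3}$ | $\log T$ |
| Thompson sampling | negative, random, $T^{2/3}$ | $T^{2/3}$ | $\log T$ |
| $\epsilon$-greedy | negative, half-normal, $T/\sqrt{\log T}$ | $T/\sqrt{\log T}$ | Poisson |

- **Optimality.** The same laws hold for the best attack that subtracts between $0$ and $\Delta+\epsilon$ per round, even if it sees the future. An attack that knows nothing about the means, the start time or the horizon attains them. For UCB we also give finite-time bounds for every start time.

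- **Promotion and cost.** If the attacker may also add up to $b$ per round, the threshold becomes $(\epsilon+\min\{b,\Delta\})/(\epsilon+\Delta)$ for UCB and Thompson sampling. It stays at $\alpha^*$ for $\epsilon$-greedy. We determine the first-order trade-off between cost and profit for all three learners.

**Related Works.** The closest results are those of [DA]. Its upper bound is derived for two arms and one attack. Its $\epsilon$-greedy bound contains a confidence term that diverges when $T_1$ is proportional to $T$. It does not treat Thompson sampling.

Zuo (2024) gives near-optimal costs for attacks without delay. Zeng et al. (2026) balance promotion against suppression when fake records are injected into a short warm-start log. Mendelson and Tadmor (2025) use the inertia of empirical means to prove worst-case regret lower bounds after a change point.

Several of our tools come from the study of uncorrupted bandits. Balancing UCB indices to obtain pull counts is the method of Kalvit and Zeevi (2021), Han et al. (2024) and Chen and Lu (2025); the last of these also proves a central limit theorem. Logarithmic laws for clean runs appear in Fan and Glynn (2022). Running minima of indices are classical in Gittins index theory (Weber, 1992). Random differential equations describe Thompson sampling with gaps of order $T^{-1/2}$ (Fan and Glynn, 2021; Kuang and Wager, 2021). Our equation arises with fixed gaps, on a different time scale, and starts at time $-\infty$.

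## 2 Preliminaries

There are $K\ge2$ arms with independent streams of i.i.d. $\sigma^2$-sub-Gaussian rewards. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$, and $S_i(n)$ is the sum of its first $n$ centered rewards. The optimal arm $o$ is unique. The target is an arm $\tau\ne o$ with $\sigma_\tau>0$, not necessarily the worst one. We shift all rewards so that $\mu_\tau=0$ and $\mu_o=\Delta>0$. Arms other than $o$ and $\tau$ are called *third arms*.

Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. Put $d_i=\Delta-\mu_i$ and $w=\sigma\sqrt{\log T}$. We write $\Phi$ for the distribution function of a standard normal variable $Z$, and $\Rightarrow$ for convergence in law. "Whp" means with probability tending to one.

Each learner first pulls every arm once. It then maximizes an index $\theta_i$, breaking ties in a fixed order. With $\hat\mu_i$ the current observed mean and $N_i$ the current count, the indices are:

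- **UCB**, as in [DA]: $\theta_i=\hat\mu_i+3w/\sqrt{N_i}$.
- **Thompson sampling (TS)**, in the Gaussian form of Zuo (2024) with scale $\sigma$: $\theta_i=\hat\mu_i+\sigma G_{i,t}/\sqrt{N_i}$, where the $G_{i,t}$ are independent standard normals.
- **$\epsilon$-greedy**: $\theta_i=\hat\mu_i$, except that round $t$ explores a uniformly random arm with probability $\min\{1,\gamma/t\}$. Here $\gamma>0$ is fixed; [DA] takes $\gamma=1$.

Outside the name "$\epsilon$-greedy", $\epsilon>0$ always denotes the attacker's margin.

## 3 Delayed-Attack Framework

Rounds $1,\dots,T_1$ are clean. In each later round the attacker subtracts $c_t$ from the reward, at cost $|c_t|$. Set $c=\Delta+\epsilon$.

**Definition 3.1 (Attacks).** For $b\ge0$, an attack is *$b$-admissible* if $-b\le c_t\le c$ in every round. It may depend on all rewards and all of the learner's randomness, past and future. A *suppression attack* is a $0$-admissible attack. A *saturating attack* leaves $\tau$ unchanged and subtracts a fixed amount in $[(\mu_i+\epsilon)_+,\,c]$ from each arm $i\neq\tau$.

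The oracle attack of Jun et al. (2018) and [DA] is the smallest saturating attack. The largest is the *blind attack*, which subtracts $c$ from every non-target reward.

**Definition 3.2 (Profitability).** The profit of an attack is $\Pi=N_\tau(T)-N_\tau(T_1)$. For each realization of the randomness, $\Pi^*$ is the largest profit of any suppression attack.

We use the notation
$$n_i=N_i(T_1),\qquad M=\frac{cT_1}{\epsilon},\qquad P=T-M,\qquad f(k)=\frac{cT_1}{k}-\epsilon=\epsilon\,\frac{M-k}{k}.$$
Ignoring noise, $f(k)$ is the observed mean of $o$ after $k$ pulls under a saturating attack. It decreases from $f(T_1)=\Delta$ to $f(M)=0$.

After $n\ge n_i$ pulls of arm $i$, the definitions give
$$\hat\mu_i\ge\mu_i-c+\frac{cn_i+S_i(n)}{n}\quad\text{under every admissible attack,}\tag{1}$$
$$\hat\mu_i\le-\epsilon+\frac{cn_i+S_i(n)}{n}\quad\text{for } i\ne\tau \text{ under a saturating attack.}\tag{2}$$
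For $i=o$ the two right-hand sides coincide. Under a suppression attack $\hat\mu_\tau\le S_\tau(n)/n$, with equality if the attack is saturating.

## 4 Theoretical Analysis

Except in Theorem 4.2, the instance and $\epsilon$ are fixed, $T\to\infty$ and $T_1/T\to\alpha\in(0,1)$.

**Theorems 4.3, 4.4, 4.6, 5.1 and 5.2 hold for the profit $\Pi$ of any saturating attack, and also with $\Pi^*$ in place of $\Pi$.** Since $\Pi\le\Pi^*$, saturating attacks are therefore optimal among suppression attacks at the scale of each limit law. All proofs are in Appendix A.

Put $\kappa=9$ for UCB and $\kappa=2$ for TS.

**Lemma 4.1.** *For each of the three learners, the following hold whp, simultaneously for all admissible attacks.*

*(a) $T_1-n_o=O(\log T)$. Moreover, $n_\tau=(\kappa+o(1))w^2/\Delta^2$ for UCB and TS, and $n_\tau=(\gamma/K+o(1))\log T$ for $\epsilon$-greedy.*

*(b) After round $T_1$, $\theta_o\ge f(N_o)-O(w/\sqrt T)$. If $c$ is subtracted at every pull of $o$, then $\theta_o=f(N_o)+O(w/\sqrt T)$.*

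*(c) If the non-target arms are treated as in a saturating attack, third arms receive $O(\log T)$ pulls in total while $N_o\le 2M$.*

### 4.1 Analysis for UCB

**Theorem 4.2.** *Let $K\le T_1<T$ and $R=5w\sqrt{KT}+\sum_i d_i$. Against UCB, with probability at least $1-2K/T$, every saturating attack has*
$$\Pi\ge P-5w\sqrt{KT}/\epsilon-K,$$
*and either $\Pi^*=0$ or*
$$\Pi^*\le P+\frac{cR}{\epsilon^2}+\frac{5wT}{\epsilon\sqrt{\Pi^*}}.$$
*On every realization, the blind attack has profit exactly $\Pi^*$.*

Thus $\Pi$ and $\Pi^*$ are $P+O(\sqrt{T\log T})$ whenever $P=\Omega(T)$. The next theorem identifies the remainder.

**Theorem 4.3.** *Against UCB, if $\alpha<\alpha^*$, then*
$$\frac{\Pi-P-\frac{3wM}{\epsilon}\left(P^{-1/2}-M^{-1/2}\right)}{\frac M\epsilon\sqrt{\sigma_o^2/M+\sigma_\tau^2/P}}\ \Rightarrow\ Z.$$

The exploration bonus hurts the attacker when $\alpha<\alpha^*/2$ and helps when $\alpha>\alpha^*/2$.

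### 4.2 Analysis for $\epsilon$-Greedy

Let
$$\lambda_G=\frac{\sigma_\tau M}{\epsilon}\sqrt{\frac{K}{\gamma\log T}}.$$

**Theorem 4.4.** *Against $\epsilon$-greedy, if $\alpha<\alpha^*$, then $(P-\Pi)/\lambda_G\Rightarrow|Z|$.*

The attacker must push $\hat\mu_o$ below the lowest value that $\hat\mu_\tau$ will ever take. The target starts with only $\Theta(\log T)$ samples, so this value is of order $-1/\sqrt{\log T}$. In particular, the error is not $O(T^{1-\eta})$ for any $\eta>0$.

### 4.3 Analysis for Thompson Sampling

Let $\lambda_S=(\sigma M/\epsilon)^{2/3}$, and let $W$ be a Brownian motion with variance $\sigma_\tau^2/\sigma^2$ per unit time. Consider the equation
$$s'(u)=\Phi\!\left((u-s(u))\sqrt{s(u)}+\frac{W(s(u))}{\sqrt{s(u)}}\right),\qquad s>0\text{ on }\mathbb R,\qquad s(-\infty)=0.\tag{3}$$

**Lemma 4.5.** *Almost surely (3) has at most one solution, and for a solution $u-s(u)$ increases to a limit $\xi\in(0,\infty)$ as $u\to\infty$.*

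**Theorem 4.6.** *Almost surely (3) has a solution. Against TS, if $\alpha<\alpha^*$, then $(P-\Pi)/\lambda_S\Rightarrow\xi$.*

Here $\lambda_S\, s(u)$ approximates the number of target pulls by round $M+\lambda_S u$. The exponent comes from a balance: $n$ further pulls of $o$ lower its mean by order $n/T$, while $n$ pulls of $\tau$ leave an uncertainty of order $n^{-1/2}$.

## 5 Successfulness Threshold

We first describe the transition at $\alpha^*$. Let $\lambda_U=(3wM/\epsilon)^{2/3}$.

**Theorem 5.1 (Critical windows).** *Let $p\in\mathbb R$.*

1. *Against UCB, if $P/\lambda_U\to p$, then $\Pi/\lambda_U$ converges in probability to the unique $z>0$ with $z-z^{-1/2}=p$.*
2. *Against $\epsilon$-greedy, if $P/\lambda_G\to p$, then $\Pi/\lambda_G\Rightarrow(p-|Z|)_+$.*
3. *Against TS, if $P/\lambda_S\to p$, then $\Pi/\lambda_S\Rightarrow s(p)$.*

**Theorem 5.2 (Late attacks).** *Let $\alpha>\alpha^*$ and $g=c\alpha-\epsilon\in(0,\Delta)$. Against UCB and TS,*
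$$\Pi/\log T\to\kappa\sigma^2\,(g^{-2}-\Delta^{-2})\quad\text{in probability.}$$
*Against $\epsilon$-greedy, $\Pi$ converges in law to a Poisson variable with mean $(\gamma/K)\log(1/\alpha)$.*

We now allow promotion. Fix $b\ge0$. Let $\bar y=\min\{b,\Delta\}$ for UCB and TS, and $\bar y=0$ for $\epsilon$-greedy. Define
$$q(y)=\frac{\alpha c}{\epsilon+y},\qquad \pi^*=1-q(\bar y),$$
$$C(\pi)=\min\{\pi y+(\Delta-y)q(y):\ 0\le y\le\bar y,\ q(y)\le1-\pi\}.$$

**Theorem 5.3 (Optimal profit and cost).** *Let $\pi,\eta>0$.*

1. *If $\pi>\pi^*$, then whp no $b$-admissible attack has $\Pi\ge\pi T$.*
2. *If $\pi<\pi^*$, then whp every $b$-admissible attack with $\Pi\ge\pi T$ costs at least $(C(\pi)-\eta)T$. An explicit online attack whp achieves $\Pi\ge\pi T$ at cost at most $(C(\pi)+\eta)T$.*

The minimizer in $C(\pi)$ is $y=c\sqrt{\alpha/\pi}-\epsilon$, clipped to the feasible interval. It is the amount to add to each target reward.

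Linear profit is possible exactly when $\alpha<(\epsilon+\bar y)/c$. The introduction of [DA] asserts that no attack succeeds beyond $\alpha^*$. Our results prove this for suppression attacks, and for all admissible attacks on $\epsilon$-greedy. It fails for UCB and TS whenever $b>0$. Under the symmetric constraint $|c_t|\le c$, these two learners can be made to play the target in almost all remaining rounds, for every $\alpha<1$.

## 6 Conclusions

Under suppression, UCB, TS and $\epsilon$-greedy share a first-order profit and a threshold. Their remainders and critical windows have different orders, and promotion separates $\epsilon$-greedy from the other two at first order. The limit laws assume a fixed instance and a linear delay. Whether $\xi$ has a closed-form distribution remains open.

## A Omitted Proofs

Let $\ell=\sigma(\log T)^{1/4}$. Let $E$ be the event that
$$|S_i(n)|\le\ell\sqrt n\quad\text{and}\quad\sigma|G_{i,t}|\le\sqrt2\,w+\ell\qquad\text{for all } i \text{ and all } n,t\le2T.$$
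It holds whp, by the law of the iterated logarithm and a Gaussian union bound. On $E$, the noise and the bonus together change a UCB or TS index by at most $(\sqrt\kappa+o(1))w/\sqrt{N_i}$. We let TS run until round $2T$, and the proof of Lemma 4.1 covers these extra rounds.

Doob's inequality for the reverse martingale $S_\tau(n)/n$ gives
$$\mathbb P\Big(\sup_{n\ge k}|S_\tau(n)|/n\ge x\Big)\le\frac{\sigma^2}{kx^2}.\tag{4}$$

**Proof of Lemma 4.1.** *(a), $\epsilon$-greedy.* The clean run does not depend on $T$. Almost surely each arm is explored $(\gamma/K+o(1))\log t$ times by round $t$. By the strong law, only finitely many non-exploratory pulls go to suboptimal arms. This proves the claim.

*(a), an initial estimate for TS.* We show that whp, as $H\to\infty$, clean TS makes at most $H^{1/3}$ suboptimal pulls in $H$ rounds. Use $E$ and $\ell$ with $H$ in place of $T$. There is an integer $n^*=O(\log H)$ such that $|\theta_i-\mu_i|<\frac12\min_{j\ne o}d_j$ whenever $N_i\ge n^*$.

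The number of rounds $t\in(K,H^{1/4}]$ with $\sigma G_{o,t}\ge\ell$ is binomial with mean $H^{1/4-o(1)}$, so whp it exceeds $Kn^*$. In each such round $\theta_o\ge\Delta$, so the arm pulled is $o$ or has fewer than $n^*$ samples. Hence $N_o\ge n^*$ by round $H^{1/4}$. After that, a suboptimal arm is pulled only while it has fewer than $n^*$ samples. The estimate follows.

*(a), upper bounds for UCB and TS.* Take $H=\lceil(\log T)^2\rceil$. TS makes $o(\log T)$ suboptimal pulls by round $H$, and in later clean rounds $\theta_o=\Delta+o(1)$ on $E$. For UCB, $\theta_o\ge\Delta$ in all clean rounds. In both cases a suboptimal arm $i$ is then pulled only if $(\sqrt\kappa+o(1))w/\sqrt{N_i}\ge d_i-o(1)$. Thus $n_i\le(\kappa+o(1))w^2/d_i^2$.

*(a), lower bound.* We prove a statement that will be used again.

> **(∗)** Let $t_0\in\{T_1,T\}$ and $\nu>0$, and suppose $\tau$ is uncorrupted. Suppose that whp arms other than $o$ receive $O(\log T)$ pulls by round $t_0$, and $\theta_o\le\nu+o(1)$ in the last $T/\log T$ rounds up to $t_0$. Then whp $N_\tau(t_0)\ge(\kappa-o(1))w^2/\nu^2$.

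Fix $\eta\in(0,1)$ and suppose $N_\tau(t_0)\le(1-\eta)^2\kappa w^2/\nu^2$. For UCB, $\theta_\tau>\theta_o$ in all of these last rounds. For TS, this holds in those with $\sigma G_{\tau,t}\ge(1-\eta/2)\sqrt2\,w$, and whp there are $T^{\Omega(1)}$ of them. Arm $o$ is not pulled in such a round, which contradicts the $O(\log T)$ bound. This proves (∗). Apply it with $t_0=T_1$ and $\nu=\Delta$.

*(b)* By (a), $N_o\ge\alpha T/2$ and $-\epsilon+cn_o/N_o=f(N_o)+O(\log T/T)$. Now use (1), (2) and $E$.

*(c)* While $N_o\le2M$, part (b) gives $\theta_o\ge-\epsilon/2-o(1)$. By (2) and (a), a third arm has $\theta_i\le-\epsilon+O(\log T)/N_i+4w/\sqrt{N_i}$. It can therefore maximize the index only when $N_i=O(\log T)$. For $\epsilon$-greedy, the expected number of explorations after $T_1$ is $O(1)$. ∎

### A.1 UCB

Let $U_i(k)$ be the index of arm $i$ after $k$ pulls, and put $L_i(n)=\min_{n_i\le k\le n}U_i(k)$. In this subsection $N_i$ means $N_i(T)$. If $N_j>n_j$ and $i\ne j$, then
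$$L_j(N_j-1)\ge L_i(N_i),\tag{5}$$
and the inequality is strict if $i$ wins ties against $j$. Indeed, the left side is the index of $j$ in some round after $T_1$ in which $j$ was pulled.

**Proof of Theorem 4.2.** With probability at least $1-2K/T$, $|S_i(n)|\le2w\sqrt n$ for all $i$ and $n\le T$. The noise plus the bonus then lies in $[0,5w/\sqrt n]$.

*Lower bound.* The target's index is nonnegative. Applying (2) at the last pull of an arm $i\neq\tau$ gives
$$\epsilon(N_i-n_i)\le\Delta n_i+5w\sqrt{N_i}+\epsilon.$$
This also holds if $N_i=n_i$. Sum over $i\ne\tau$, using $\sum n_i\le T_1$ and $\sum\sqrt{N_i}\le\sqrt{KT}$.

*Upper bound.* The last clean pull of arm $i$ gives $d_i(n_i-1)\le5w\sqrt{n_i}$, so $\sum_i d_in_i\le R$.

Take a suppression attack with $\Pi\ge1$. At the last target pull, every index is at most $z=5w/\sqrt\Pi$. Let $m_i$ be the count of arm $i\ne\tau$ at that time. By (1), $m_i\ge cn_i/(\epsilon+d_i+z)$, and therefore
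$$(\epsilon+z)m_i\ge cn_i(1-d_i/\epsilon).$$
This also holds for $i=\tau$ with $m_\tau:=n_\tau$, because $c(1-\Delta/\epsilon)\le\epsilon$. Since $\sum_i m_i\le T-\Pi$, summing gives $(\epsilon+z)(T-\Pi)\ge\epsilon M-cR/\epsilon$. The bound follows by rearranging.

*Optimality.* Let primes refer to any suppression attack, and unprimed symbols to the blind attack. At equal counts, $U'_\tau\le U_\tau$, and $U'_i\ge U_i$ for $i\ne\tau$. Suppose $N'_\tau>N_\tau$. Then $N'_i<N_i$ for some $i\ne\tau$, and (5) gives
$$L_\tau(N_\tau)\ge L'_\tau(N'_\tau-1)\ge L'_i(N'_i)\ge L_i(N_i-1)\ge L_\tau(N_\tau).$$
The second or the fourth inequality is strict, a contradiction. ∎

The blind attack is saturating, so the next two proofs need only treat saturating attacks. Lemma 4.1(b) and $E$ give, uniformly in $n$,
$$L_o(n)=f(n)+O(w/\sqrt T),\qquad L_\tau(n)=(3+o(1))\,w/\sqrt n.\tag{6}$$

**Proof of Theorem 4.3.** By Theorem 4.2 and Lemma 4.1, whp $N_\tau=P+O(\sqrt{T\log T})$ and
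$$N_o=T-\Pi-O(\log T)=M+O(\sqrt{T\log T}).$$

Let $n\in\{N_o-1,N_o\}$. By Lemma 4.1(b), the minimum defining $L_o(n)$ is attained at some $k$ with $|k-M|\le T^{3/4}$. Uniformly over this range, Kolmogorov's inequality gives $S_o(k)/k=S_o(\lfloor M\rfloor)/M+o_{\mathbb P}(T^{-1/2})$. Also $w/\sqrt k=w/\sqrt M+o(T^{-1/2})$. Since $f$ decreases,
$$L_o(n)=\frac{\epsilon(M-N_o)}M+\frac{S_o(\lfloor M\rfloor)}M+\frac{3w}{\sqrt M}+o_{\mathbb P}(T^{-1/2}).$$

Now let $n\in\{N_\tau-1,N_\tau\}$ and $\eta=(\log T)^{-1/8}$. On $E$ we have $|\sqrt k\,U_\tau(k)-3w|\le\ell$, and $\ell/w=o(\eta)$. So the minimum defining $L_\tau(n)$ is attained at some $k\ge(1-\eta)n$. Since $\eta\to0$, Kolmogorov's inequality gives $S_\tau(k)/k=S_\tau(\lfloor P\rfloor)/P+o_{\mathbb P}(T^{-1/2})$ uniformly over $|k-P|\le2\eta P$. The bonus is smallest at $k=n$, so
$$L_\tau(n)=\frac{S_\tau(\lfloor P\rfloor)}P+\frac{3w}{\sqrt P}+o_{\mathbb P}(T^{-1/2}).$$

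By (5), applied in both directions, these two expansions agree up to $o_{\mathbb P}(T^{-1/2})$. As $M-N_o=\Pi-P+O(\log T)$,
$$\Pi=P+\frac M\epsilon\left[\frac{3w}{\sqrt P}-\frac{3w}{\sqrt M}+\frac{S_\tau(\lfloor P\rfloor)}P-\frac{S_o(\lfloor M\rfloor)}M\right]+o_{\mathbb P}(\sqrt T).$$
The two sums are independent and have deterministic lengths. The central limit theorem finishes the proof. ∎

**Proof of Theorem 5.1(1).** Theorem 4.2 gives $z_T:=N_\tau/\lambda_U=O(1)$ whp. By Lemma 4.1, $N_o=T-N_\tau-O(\log T)$. Since $\epsilon\lambda_U/M=3w/\sqrt{\lambda_U}$, equation (6) shows that both $L_o(N_o)$ and $L_o(N_o-1)$ equal
$$\frac{3w}{\sqrt{\lambda_U}}\,(z_T-p+o(1)).$$
Inequality (5) with $j=o$ gives $(1+o(1))z_T^{-1/2}\le z_T-p+o(1)$. So $z_T$ is bounded away from zero, and $N_\tau>n_\tau$. Then (5) with $j=\tau$ gives the reverse inequality. The map $z\mapsto z-z^{-1/2}$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so $z_T$ converges to the stated root. ∎

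### A.2 $\epsilon$-Greedy

**Proof of Theorems 4.4 and 5.1(2).** Let $m=(\gamma/K)\log T$ and $D=-\inf_{n\ge n_\tau}S_\tau(n)/n\ge0$. Donsker's theorem, (4) and Brownian time inversion show that
$$r\mapsto\frac{\sqrt m\,S_\tau(\lfloor mr\rfloor)}{\sigma_\tau\lfloor mr\rfloor}$$
converges in law, uniformly on $[1/2,\infty)$, to $r\mapsto B(1/r)$ for a standard Brownian motion $B$. Since $n_\tau/m\to1$ in probability, $\sqrt m\,D/\sigma_\tau\Rightarrow-\min_{[0,1]}B$, which has the law of $|Z|$.

It therefore suffices to show that $\Pi$ and $\Pi^*$ both equal $(P-MD/\epsilon)_++o_{\mathbb P}(\lambda_G)$. We use the expansion $f^{-1}(y)=M-My/\epsilon+O(Ty^2)$ for small $y$. We also use that whp fewer than $\sqrt m$ explorations occur after $T_1$.

*Lower bound.* Under a saturating attack $\theta_\tau\ge-D$. So a non-exploratory pull of $o$ requires $f(N_o)\ge-D-O(w/\sqrt T)$. Hence $N_o(T)\le M+MD/\epsilon+o_{\mathbb P}(\lambda_G)$, which is below $2M$ whp. Lemma 4.1 now gives $\Pi\ge P-MD/\epsilon-o_{\mathbb P}(\lambda_G)$.

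*Upper bound.* Fix $\eta>0$. The limiting path is continuous and attains its minimum over $[1,\infty)$. So whp $[n_\tau,m^2]$ contains a block of $\lceil\sqrt m\rceil$ consecutive integers $n$ with $S_\tau(n)/n\le-D+\eta/\sqrt m$.

Suppose a suppression attack achieves $N_\tau(T)>m^2$. Then some non-exploratory target pull is made while $N_\tau$ lies in this block. In that round, Lemma 4.1(b) gives $f(N_o)\le-D+\eta/\sqrt m+O(w/\sqrt T)$. Since the profit is at most $T-N_o$,
$$\Pi^*\le\max\{m^2,\ P-MD/\epsilon+\eta\lambda_G/\sigma_\tau+o_{\mathbb P}(\lambda_G)\}.$$
Let $\eta\downarrow0$. ∎

### A.3 Thompson Sampling

**Proof of Lemma 4.5.** A solution of (3) is strictly increasing. It is unbounded, since otherwise $s'(u)\to1$. So we may use $s\in(0,\infty)$ as the independent variable. Then $x=u-s$ satisfies
$$x'(s)=\psi\big(x(s)\sqrt s+h(s)\big),\qquad x(0+)=-\infty,$$
where $\psi(z)=\Phi(-z)/\Phi(z)$ and $h(s)=W(s)/\sqrt s$.

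The function $\psi$ is positive and decreasing, and $\psi(z)=O(e^{z^2})$. Also $(\log\psi)'(z)=-\Phi'(z)/(\Phi(z)\Phi(-z))\le-k_0$ for some constant $k_0>0$. Almost surely $|h(s)|\le|\log s|^{1/4}$ near $0$ and near $\infty$. In particular, $\psi(-B+h(s))$ is integrable at $0$ for every constant $B$.

*Claim 1: $v(s):=-x(s)\sqrt s\to\infty$ as $s\downarrow0$.* Otherwise there are $B>0$ and arbitrarily small $s_1<1$ with $v(s_1)\le B$. Choose one with $\int_0^{s_1}\psi(-B-1+h)\le1/2$. If $v\le B+1$ on $[s,s_1]$, then $-x(s)\le B/\sqrt{s_1}+1/2$, and hence $v(s)\le B+1/2$. By continuity these bounds hold on all of $(0,s_1]$. This contradicts $x(0+)=-\infty$.

*Claim 2: $|x(s)|\le16/s^2$ for small $s$.* We may assume $x(s)\le-1/s$. For $r\in[s/2,s]$ we have $x(r)\le-1/s$, so the argument of $\psi$ is at most $x(r)\sqrt r/2$. As $\psi(z)\ge z^2$ for very negative $z$, we get $x'(r)\ge x(r)^2s/8$. Integrating $(-1/x)'\ge s/8$ over $[s/2,s]$ proves the claim.

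*Uniqueness.* The equation is locally Lipschitz in $x$ for $s>0$, so distinct solutions never meet. Suppose $d=x_2-x_1>0$. The bound on $(\log\psi)'$ gives $x_1'\ge x_2'(1+k_0d\sqrt s)$, that is, $(\log d)'\le-k_0\sqrt s\,x_2'$. Integrating by parts over $[s_0,s_1]$,
$$\log\frac{d(s_0)}{d(s_1)}\ge k_0\left[v_2(s_0)-v_2(s_1)+\int_{s_0}^{s_1}\frac{v_2(s)}{2s}\,ds\right].$$
Let $s_0\downarrow0$. By Claim 1, the right side divided by $\log(1/s_0)$ tends to infinity. By Claim 2, the left side is at most $2\log(1/s_0)+O(1)$. This is a contradiction.

*The limit.* If $x\le0$ everywhere, then $x'\ge1$ on $\{W\le0\}$. That set almost surely has infinite measure, which is impossible. So $x(s_2)>0$ for some $s_2$. For $s\ge s_2$ we have $x'(s)\le\psi(x(s_2)\sqrt s+h(s))$, which is integrable at infinity. ∎

**Proof of Theorems 4.6 and 5.1(3).** Write
$$\lambda=\lambda_S,\qquad a=\frac{\sigma}{\sqrt\lambda}=\frac{\epsilon\lambda}{M},\qquad e_T=T^{-2/5},\qquad Y_t(n)=\frac{S_\tau(n)}n+\frac{\sigma G_{\tau,t}}{\sqrt n}.$$
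Note that $w/\sqrt T\ll e_T\ll a$. We use the filtration generated by the entire reward streams and the Gaussians drawn so far.

Let $n(t)$, $T_1\le t\le2T$, be an adapted process with $n(T_1)=n_\tau$ and increments in $\{0,1\}$. Put $k_t=t-1-n(t-1)$, which is nondecreasing. Call the process *regular* if whp, apart from $O(\log T)$ exceptional rounds, every round with $k_t\le2M$ obeys
$$n(t)-n(t-1)=\begin{cases}1&\text{if }Y_t(n(t-1))>f(k_t)+e_T,\\0&\text{if }Y_t(n(t-1))<f(k_t)-e_T.\end{cases}$$

Under a saturating attack, $N_\tau(t)$ is regular. To see this, declare the pulls of third arms exceptional. Lemma 4.1 gives $N_o(t-1)=k_t-O(\log T)$, and hence $|\theta_o-f(k_t)|\le e_T$.

Define a second regular process $n^+$, which increases exactly when $Y_t(n^+(t-1))\ge f(t-1-n^+(t-1))-e_T$. Under any suppression attack, a target pull made with $N_\tau(t-1)=n$ implies
$$Y_t(n)\ge\theta_\tau\ge\theta_o\ge f(N_o(t-1))-e_T\ge f(t-1-n)-e_T.$$
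So $N_\tau$ cannot overtake $n^+$, and whp $\Pi\le\Pi^*\le n^+(T)$. It is therefore enough to prove the limit laws for $n(T)$, where $n$ is any regular process.

Define by linear interpolation
$$s_T(u)=\frac{n(M+\lambda u)}{\lambda},\qquad W_T(s)=\frac{S_\tau(\lambda s)}{\sigma\sqrt\lambda},$$
and extend $s_T$ by constants outside its domain. By Donsker's theorem, $W_T\Rightarrow W$. For $s=n/\lambda$,
$$Y_t(n)/a=W_T(s)/s+G_{\tau,t}/\sqrt s.\tag{7}$$

*Step 1: few pulls occur before the window.* Fix $\eta>0$ and $A>1$. By (4), $\sup_{n\ge\eta\lambda}|S_\tau(n)|/n\le aA/4$ except with probability at most $16/(\eta A^2)$.

Consider a non-exceptional round with $u=(t-M)/\lambda\le-A$ and $n(t-1)\ge\eta\lambda$. Here $f(k_t)\ge f(t)\ge a|u|$, so an increment requires $G_{\tau,t}\ge|u|\sqrt\eta/2$. The expected number of rounds with $u\le-A$ that satisfy this last inequality is at most $\lambda\int_{A-1}^\infty\Phi(-r\sqrt\eta/2)\,dr$. By Markov's inequality,
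$$\lim_{A\to\infty}\limsup_{T\to\infty}\mathbb P\big(s_T(-A)>3\eta\big)=0.$$
The functions $s_T$ are nonnegative, nondecreasing and $1$-Lipschitz. Hence $(W_T,s_T)$ is tight for locally uniform convergence, and every subsequential limit $(W,s)$ has $s(-\infty)=0$.

*Step 2: every limit is positive.* Fix $u$, and put $B=|u|+4$. Let $F_Q$ be the event that
$$|S_\tau(n)|\le Q\sigma\sqrt n\,(1+\log(\lambda/n))^{1/4}\quad\text{for all }n\le\lambda.$$
The sub-Gaussian maximal inequality on the blocks $(2^{-j-1}\lambda,2^{-j}\lambda]$ gives
$$\mathbb P(F_Q^c)\le\sum_{j\ge0}2\exp\big(-Q^2\sqrt{1+j\log2}\,/4\big).$$
This tends to $0$ as $Q\to\infty$, uniformly in $T$.

Call round $t$ *favorable* if $G_{\tau,t}>B+|S_\tau(n)|/(\sigma\sqrt n)$, where $n=n(t-1)$. Its conditional probability is $p_n=\Phi(-B-|S_\tau(n)|/(\sigma\sqrt n))$. Since $1/\Phi(-z)=O(e^{z^2})$, on $F_Q$ we have $1/p_n\le C_1(\lambda/n)^{1/10}$ for $n\le\lambda$, where $C_1$ depends only on $Q$ and $B$.

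Fix $\eta\in(0,1)$ and sum over the rounds with $(t-M)/\lambda\in(u-1,u]$. Conditionally on reward streams in $F_Q$, the martingale
$$\sum_t\mathbf 1\{n(t-1)\le\eta\lambda\}\left(\frac{\mathbf 1\{t\text{ favorable}\}}{p_{n(t-1)}}-1\right)$$
has variance $O(\lambda^{11/10})$. It is therefore $o_{\mathbb P}(\lambda)$.

If $s_T(u)<\eta$, all these rounds have $n(t-1)\le\eta\lambda$ and $f(k_t)+e_T\le aB$. By (7), each favorable non-exceptional round then increases $n$. So each value of $n$ occurs in at most one such round, and
$$\lambda-1\le\sum_{n\le\eta\lambda}\frac1{p_n}+O(\lambda^{1/10}\log T)+o_{\mathbb P}(\lambda)\le2C_1\eta^{9/10}\lambda+o_{\mathbb P}(\lambda).$$
For small $\eta$ this has vanishing probability. Thus $\mathbb P(s(u)=0)\le\sup_T\mathbb P(F_Q^c)$ for every $Q$. By monotonicity, almost surely $s>0$ everywhere.

*Step 3: every limit solves (3).* Fix $u_1<u_2$ and consider the $O(\lambda)$ rounds with $u=(t-1-M)/\lambda\in[u_1,u_2]$. In these rounds
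$$-(f(k_t)\pm e_T)/a=u-s_T(u)+o_{\mathbb P}(1)$$
uniformly. Each non-exceptional increment lies between the indicators of $\{Y_t>f(k_t)+e_T\}$ and $\{Y_t\ge f(k_t)-e_T\}$. By (7), both events have conditional probability
$$\Phi\!\left(\big(u-s_T(u)+o_{\mathbb P}(1)\big)\sqrt{s_T(u)}+\frac{W_T(s_T(u))}{\sqrt{s_T(u)}}\right).$$
The centered sums of these indicators are martingales of variance $O(\lambda)$. Divide by $\lambda$ and pass to the subsequential limit. By Step 2 the limit is bounded away from $0$ on $[u_1,u_2]$, so the Riemann sums converge. We obtain the integrated form of (3).

This proves that (3) almost surely has a solution. By Lemma 4.5 the solution is unique, and it is a measurable function of $W$ because its graph is Borel. All subsequential limits thus have the same law, so $s_T\Rightarrow s$. Since $n(T)/\lambda=s_T(P/\lambda)$, Theorem 5.1(3) follows.

*Step 4: little is lost after the window.* Let $\alpha<\alpha^*$, so that $P/\lambda\to\infty$. The function $x_T(u)=u-s_T(u)$ is nondecreasing, and $x_T(P/\lambda)=(P-n(T))/\lambda$. Fix $\eta\in(0,1)$ and $A>8$. Consider three events:

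- $0\le x_T(A)\le A/4$.
- $\sup_{n\ge A\lambda/2}|S_\tau(n)|/n\le a\eta/4$.
- At most $\eta\lambda$ rounds with $u=(t-1-M)/\lambda\ge A$ have $G_{\tau,t}\le-(\eta/4)\sqrt{u/2}$.

Their probabilities tend to one as $T\to\infty$ and then $A\to\infty$. For the first, use Step 3 and Lemma 4.5. For the second, use (4). For the third, use Markov's inequality as in Step 1.

On these events, take a non-exceptional round with $u\ge A$ and $\eta\le x_T(u)\le A/2$. Then $n(t-1)\ge\lambda u/2$ and $f(k_t)+e_T\le-a\eta/2$. So $n$ can fail to increase only if $G_{\tau,t}\le-(\eta/4)\sqrt{u/2}$.

Each failure raises $x_T$ by $1/\lambda$. Hence after time $A$, the function $x_T$ gains at most $\eta+o(1)$ while it lies in $[\eta,A/2]$. In particular it never reaches $A/2$, and
$$x_T(A)\le x_T(P/\lambda)\le x_T(A)+3\eta.$$
Finally, $x_T(A)\Rightarrow A-s(A)$, which tends to $\xi$ almost surely as $A\to\infty$. Since $\eta$ is arbitrary, $x_T(P/\lambda)\Rightarrow\xi$. ∎

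### A.4 Late Attacks and Promotion

**Proof of Theorem 5.2.** Under every suppression attack, Lemma 4.1(b) gives $\theta_o\ge f(T)-o(1)=g-o(1)$ after round $T_1$.

For UCB and TS, a target pull then requires $(\sqrt\kappa+o(1))w/\sqrt{N_\tau}\ge g-o(1)$. So $N_\tau(T)\le(\kappa+o(1))w^2/g^2$.

Under a saturating attack, this bound and Lemma 4.1(c) leave only $O(\log T)$ pulls to arms other than $o$. Hence $\theta_o=g+o(1)$ in the last $T/\log T$ rounds. Statement (∗) with $t_0=T$ and $\nu=g$ gives the matching lower bound. Subtracting $n_\tau$ proves the claim.

For $\epsilon$-greedy, (4) gives $\theta_\tau\le o(1)$ whp, so the target is pulled only by exploration. The profit is then a sum of independent Bernoulli variables with means $\gamma/(Kt)$, for $T_1<t\le T$. It converges to the stated Poisson law. ∎

**Proof of Theorem 5.3.** *Impossibility and cost lower bound.* Take any $b$-admissible attack with $\Pi\ge\pi T$. All error terms below are uniform over attacks.

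For UCB and TS, consider the round of the $\lceil\pi T\rceil$-th target pull after $T_1$. The target already has at least $\pi T$ samples. Let $y_0\in[0,b]$ be the total upward corruption it has received, divided by its count. The attacker has spent at least $y_0\pi T$ on the target, and $\theta_o\le\theta_\tau\le y_0+o(1)$.

For $\epsilon$-greedy, consider instead the first non-exploratory target pull after $T_1$. Whp only $o(n_\tau)$ of the target's samples have been corrupted by then. So the same conclusions hold with $y_0=0$.

Put $y=\min\{y_0,\Delta\}\in[0,\bar y]$. In the chosen round $N_o\ge(q(y)-o(1))T$. This follows from Lemma 4.1(b) if $y<\Delta$, and from $N_o\ge n_o$ if $y=\Delta$. Since $N_o+\Pi\le T$, we get $q(y)\le1-\pi+o(1)$. This proves part 1.

If $y<\Delta$, the inequality $\theta_o\le y+o(1)$ requires that at least $(\Delta-y-o(1))N_o$ has been subtracted from the rewards of $o$. In all cases, the cost is therefore at least
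$$\big(\pi y+(\Delta-y)q(y)-o(1)\big)T.$$
By compactness of $[0,\bar y]$, this is at least $(C(\pi)-o(1))T$.

*The attack.* Let $\pi<\pi^*$. By continuity there is $y\in[0,\bar y]$ with $y<\Delta$, $q(y)<1-\pi$ and
$$\pi y+(\Delta-y)q(y)\le C(\pi)+\eta/2.$$
The attack subtracts $c$ from every non-target reward and adds $y$ to every target reward. It stops after $\lceil\pi T\rceil$ target pulls.

We analyze the attack without stopping, and show that whp $N_o(T)\le(q(y)+3\zeta)T$ for each small fixed $\zeta>0$. This bound is below $2M$.

Once $N_o\ge(q(y)+\zeta)T$, Lemma 4.1(b) gives $\theta_o\le y-\zeta'$ for a constant $\zeta'>0$. For $\epsilon$-greedy, $y=0$ and $\theta_\tau\ge-o(1)$, so $o$ is afterwards pulled only by exploration.

For UCB and TS, after $n\ge n_\tau$ target pulls, Lemma 4.1(a) and $E$ give
$$\hat\mu_\tau=y-\frac{yn_\tau}n+\frac{S_\tau(n)}n\ge y-\frac{(y/\Delta+o(1))\sqrt\kappa\,w}{\sqrt n}.$$
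For UCB this yields $\theta_\tau\ge y$, so $o$ is never pulled again.

For TS, fix $r\in(y/\Delta,1)$. Then $\theta_\tau\ge y$ whenever $\sigma G_{\tau,t}\ge r\sqrt2\,w$. Whp every interval of $\zeta T$ rounds contains $T^{\Omega(1)}$ such rounds. Arm $o$ is not pulled in these rounds, and third arms take only $O(\log T)$ of them. So within $\zeta T$ further rounds $N_\tau\ge(\log T)^2$. From then on $\theta_\tau\ge y-o(1)>\theta_o$. This proves the bound on $N_o(T)$.

By Lemma 4.1(c), for small $\zeta$ the target receives at least $\pi T$ pulls after $T_1$. The stopped attack costs at most
$$\big(\pi y+c(q(y)-\alpha)+3c\zeta+o(1)\big)T.$$
Since $c(q(y)-\alpha)=(\Delta-y)q(y)$, choosing $3c\zeta<\eta/2$ completes the proof. ∎
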